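# The Exponent of the Connectivity Period in Entropic Distributed Mirror Descent with Local Constraint Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how the worst-case error of distributed stochastic mirror descent depends on the connectivity period $\kappa$ of a time-varying network when the agents have different constraint sets. The algorithm uses the Kullback–Leibler divergence on the solid unit simplex and doubly stochastic averaging. The number $m$ of agents is fixed and the dimension is arbitrary. For Lipschitz convex objectives with bounded multipliers and bounded initial divergence, a tuned fixed step-size gives objective error and disagreement of order $\sqrt{\kappa^{\gamma_m}/T}$ after $T$ steps, up to logarithmic factors. For $m=2,3,4,\dots$ the exponents are $1,1,\frac32,\frac53,\frac{20}{11},\frac{116}{61},\dots$, given by a two-term recursion with limit 2. For $\kappa$ between a power of $\log T$ and $T$, we prove a matching lower bound that holds for every step-size rule.**

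***Index Terms*— Distributed convex optimization, mirror descent, local constraints, time-varying network, lower bound**

## I. Introduction

In large learning and control problems, each agent of a network often knows only its own cost and constraints, and links are available only part of the time. An agent then takes many local steps before it hears from the whole network. It is important to know how much accuracy this delay costs.

Suppose that the links of any $\kappa$ consecutive steps connect the network. With a common constraint set, distributed subgradient methods [2], [3] and mirror descent methods [4], [5] are well understood. Their analysis gives errors of order $\sqrt{\kappa/T}$, and optimal Euclidean methods for unconstrained problems are also known [6]. Different constraint sets are harder. Their combination with time-varying weights was left open for the projected subgradient method in [3]. Convergence was proved in [7], a rate for a variant with subgradient averaging in [8], and convergence of mirror descent on a fixed graph in [9]. To our knowledge, the correct dependence on $\kappa$ has not been identified.

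Wang, Zhou and Hong [1] proposed a fixed step-size stochastic mirror descent algorithm for

$$\min\ F(x)=\sum_{i=1}^m f_i(x)\qquad\text{s.t. } x\in X=\bigcap_{i=1}^m X_i, \tag{1}$$

with the simplex and the Kullback–Leibler (KL) divergence as their motivating example. Their disagreement bound is linear in $\kappa$. However, their Lemma 3.2 uses that the averaged point of agent $i$ lies in $X_i$, which can fail when the sets differ.

We find the true dependence for this algorithm with the KL divergence. Define

$$\beta_1=\beta_2=1,\qquad \beta_s=\frac{\beta_{s-1}}{2+\beta_{s-1}-\beta_{s-2}},\qquad \gamma_m=2-\beta_{m-1}. \tag{2}$$

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\gamma_m$ | 1 | 1 | 3/2 | 5/3 | 20/11 | 116/61 |

In general $2-\gamma_m=\Theta(2^{-m})$. Under the assumptions of Section II, our contributions are the following.

- With step-size $\eta$, the error is $O(1/(\eta T)+\eta\kappa^{\gamma_m})$ up to logarithmic factors, independently of the dimension (Theorem 3.1). Inserting the usual mixing estimate into the energy inequality gives only $\kappa^2$.
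- If $\kappa\le T$ is at least a fixed power of $\log T$, some instance has error at least $\min\{1,\sqrt{\kappa^{\gamma_m}/T}\}$ up to logarithmic factors, whatever the step-sizes (Theorem 3.2). This holds even if every pair of agents meets in every window, as [1] requires. Thus local constraints change the exponent exactly when $m\ge4$.

Many small projections can carry a point far at little cost. This is known from divergent products of projections in Hilbert space [10]–[12], and induction on the number of sets goes back to [13]. We use both ideas. The exponents (2) come from the interaction of the KL divergence with arithmetic averaging.

Section II gives the assumptions, Section III proves the two bounds, and Section IV concludes.

## II. Preliminaries and Assumptions

### A. Graph Theory

At step $k$ the $m\ge2$ agents use a matrix $W(k)=[w_{ij}^k]$, whose positive off-diagonal entries are the links.

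*Assumption 2.1:* Each $W(k)$ is doubly stochastic. Its diagonal entries and its nonzero entries are at least $c\in(0,1)$. The links of any $\kappa$ consecutive steps form a strongly connected graph.

Constants $C$, and those in $O,\Omega,\Theta$, depend only on $m$ and $c$. Put $\Phi(k,l)=W(k)\cdots W(l+1)$.

A set $S$ of agents is *closed* on a time interval if no link joins it to its complement there. We cut such an interval greedily into *rounds* of $S$: a round ends as soon as its links connect $S$. The last round may be incomplete. The next fact is standard; see [14].

*Lemma 2.1:* Every positive entry of $\Phi(k,l)$ is at least $c^m$. If $S$ is closed on $(l,k]$ and completes $m$ rounds there, all entries indexed by $S\times S$ are positive.

*Proof:* Follow one column as $k$ increases. Its support never shrinks. By double stochasticity, a link enters the support only if another link leaves it, in which case the support grows. Hence the smallest positive entry decreases in at most $m-1$ steps, each time to at least $c$ times its value. The support grows in every round until it equals $S$. ■

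### B. Convex Theory

Let $\mathcal S=\{x\in\mathbb R^N:x\ge0,\ \|x\|_1\le1\}$. Define the KL divergence and the Hellinger distance by

$$B(x,y)=\sum_a\Big(x_a\log\frac{x_a}{y_a}-x_a+y_a\Big),\qquad h(x,y)=\|\sqrt x-\sqrt y\|_2,$$

with the usual conventions at zero. Both $B$ and $h^2$ are jointly convex. On $\mathcal S$,

$$h^2\le2,\qquad \|x-y\|_1\le2h(x,y)\le2\sqrt{B(x,y)}. \tag{3}$$

*Assumption 2.2:* Each $X_i\subseteq\mathcal S$ is closed and convex. Each $f_i$ is convex and $G$-Lipschitz on $\mathcal S$ for $\|\cdot\|_1$. Stochastic subgradients are conditionally unbiased and have $\ell_\infty$ norm at most $G$.

*Assumption 2.3:* There are $x^*\in X$ and vectors $\lambda_i$, with $\sum_i\lambda_i=0$ and $\|\lambda_i\|_\infty\le G$, such that

$$f_i(x)-f_i(x^*)\ge\langle\lambda_i,x-x^*\rangle\qquad(x\in X_i).$$

The initial points $v_i^0\in X_i$ satisfy $B(x^*,v_i^0)\le D$, where $D\ge1$.

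The first condition says that $x^*$ is optimal and that the consensus constraints have Lagrange multipliers. One may enlarge $G$ to bound them.

## III. Distributed Algorithm and Main Results

We index the algorithm of [1] so that each iteration starts with the averaging.

---
**Algorithm 1** Distributed stochastic mirror descent with the KL divergence

For $k=1,\dots,T$, agent $i$ computes $x_i^k=\sum_jw_{ij}^kv_j^{k-1}$, draws a stochastic subgradient $d_i^k$ of $f_i$ at $x_i^k$, and sets

$$v_i^k=\arg\min_{v\in X_i}\{\eta\langle d_i^k,v\rangle+B(v,x_i^k)\}.$$

Its output is $\hat v_i=\frac1T\sum_{k=1}^Tv_i^k$.

---

The step is well defined because $x_i^k\ge cv_i^{k-1}$. The one-sided derivative of its objective from $v_i^k$ towards any $z\in X_i$ is nonnegative. This gives the three-point inequality (see [15])

$$B(z,v_i^k)\le B(z,x_i^k)-B(v_i^k,x_i^k)+\eta\langle d_i^k,z-v_i^k\rangle. \tag{4}$$

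We measure disagreement by $R_k=\max_{i,j}\|v_i^k-v_j^k\|_1$ and $\bar R=\frac1T\sum_kR_k$. Each output is within $\bar R$ of every $X_i$.

The sequence $\beta_s$ is nonincreasing, with successive differences at most $1/2$. For $s\ge3$ and $n\ge1$, both proofs use the numbers

$$u=n^{1/(2+\beta_{s-1}-\beta_{s-2})},\qquad t=\lceil n/u\rceil, \tag{5}$$

which satisfy

$$n^{1-\beta_s}=nu^{-\beta_{s-1}}=u^{2-\beta_{s-2}},\qquad u^3\le n^2. \tag{6}$$

### A. Upper Bound

Put $\xi=\eta G$ and $L=\log(2+\kappa+1/\xi)$. In this subsection $a\lesssim b$ means $a\le CL^Cb$. The two lemmas hold on every sample path. The first says that nearly coinciding points of the sets $X_i$ hold the agents in place.

*Lemma 3.1:* Let $S$ be closed on $(k_0,k_0+n]$, and let at most $n'$ of these steps have a link inside $S$. Let $z_i\in X_i$ satisfy $h(z_i,z_j)\le\rho$ for $i,j\in S$. Then on this interval $V_k=\sum_{i\in S}B(z_i,v_i^k)$ satisfies

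$$\sqrt{V_k}\le C\big(\sqrt{V_{k_0}}+\sqrt{n'}\,\rho+n\xi\big).$$

*Proof:* Assume $V_{k_0}<\infty$. Consider one averaging $x=Wv$ and one coordinate, so that $z_i,v_i,x_i$ are numbers. We use a change of measure as in [16]. Put $\underline z=\min_iz_i$. For $z_i>0$, define a probability vector $q_i$ by

$$z_iq_{ij}=\underline z\,w_{ij}+(z_i-\underline z)\mathbf 1_{i=j}.$$

Then $\sum_iz_iq_{ij}=z_j$. Jensen's inequality gives $\log x_i\ge\sum_jq_{ij}\log(w_{ij}v_j/q_{ij})$. Bounding relative entropy by the $\chi^2$ divergence, we obtain

$$\sum_iz_i\log\frac{v_i}{x_i}\le\sum_{i,j}z_iq_{ij}\log\frac{q_{ij}}{w_{ij}}\le\sum_i\frac{(z_i-\underline z)^2}{cz_i}\le\frac4c\sum_{i,j}(\sqrt{z_i}-\sqrt{z_j})^2.$$

Averaging preserves total mass. Summing over coordinates shows that it increases $V$ by at most $C\rho^2$, and it leaves $V$ unchanged if there is no link. By (3) and (4), the mirror step adds at most $C\xi\sqrt{V_k}$. Thus $V^*=\max_kV_k$ satisfies $V^*\le V_{k_0}+Cn'\rho^2+Cn\xi\sqrt{V^*}$. ■

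Let $e_k=\sum_iB(v_i^k,x_i^k)$. For $I=(k_0,k_0+n]$, put $E(I)=\sum_{k\in I}e_k$ and

$$\operatorname{dev}(S,I)=\max_{i\in S,\,k\in I}h\Big(v_i^k,\sum_j\Phi(k,k_0)_{ij}v_j^{k_0}\Big),$$

$$\psi_s(I)=\sqrt{n^{1-\beta_s}E(I)}+n^{2-\beta_s}\xi .$$

Thus $\operatorname{dev}$ measures the deviation from pure averaging. For closed $S$ it is subadditive over consecutive intervals, by joint convexity of $h^2$. On a single step it is at most $\sqrt{e_k}$. The quantity $\psi_s(I)$ is nondecreasing in $s$ and in $I$.

*Lemma 3.2:* If $|S|=s$ and $S$ is closed on an interval $I$ of length $n\le\kappa$, then $\operatorname{dev}(S,I)\lesssim\psi_s(I)$.

*Proof:* We use induction on $s$. For $s=1$, apply Lemma 3.1 with $z_i=v_i^{k_0}$.

Let $s\ge2$. Until a round is completed, $S$ splits into smaller closed sets. Hence every round $H$, complete or not, satisfies

$$\operatorname{dev}(S,H)\lesssim\psi_{s-1}(H). \tag{7}$$

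Take $K=\lceil CL\rceil$ with $C$ large. By Lemma 2.1, $K$ rounds of pure averaging reduce the $h$-diameter of $S$ to at most $\xi$. Therefore, if $H$ contains between $K$ and $2K^3$ complete rounds,

$$\text{the $h$-diameter of $S$ at the end of $H$ is }\lesssim\psi_{s-1}(H). \tag{8}$$

Cut $I$ into *epochs* of $K+K^3$ rounds, and write $E=E(I)$. Among any $r$ complete epochs there is a *light* one $H$, meaning that $|H|\le2n/r$ and $E(H)\le2E/r$.

*Step 1: the case $s=2$.* Each complete round has exactly one step with a link. For $r=1,2,4,\dots$, choose a light epoch among those numbered $r,\dots,2r-1$, as long as they are complete. Apply Lemma 3.1 to the positions at its end, up to the end of epoch $4r$ or of $I$. By (8), the deviation on this interval is

$$\lesssim\sqrt r\,\big(\sqrt{E/r}+n\xi/r\big)+n\xi\lesssim\psi_2(I).$$

These $O(L)$ intervals and the first epoch cover $I$.

*Step 2: a nearly common point.* Let $s\ge3$ and let $H$ be a complete epoch. We claim that there are $z_i\in X_i$ with

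$$h(z_i,z_j)\lesssim\psi_{s-2}(H), \tag{9}$$

where $z_i$ is a convex combination of positions of agent $i$ in the last $K^3$ rounds of $H$. For $s=3$ this is (8), since $\psi_1=\psi_2$. Let $s\ge4$, and call two points *close* if their distance is $\lesssim\psi_{s-2}(H)$.

Suppose that, before the last step of a round, one agent is isolated and the other $s-1$ complete at least $K$ rounds of their own. Call the isolated agent *parked*. Call the time from the end of the $K$th of these smaller rounds to the end of the last complete one a *voyage*.

By (8) for $s-1$ agents, the travelling agents are mutually close at each end of a voyage. The parked agent stays close to one point. Outside its voyage, if it has one, a round consists of $O(K)$ single steps and intervals on which $S$ splits into closed sets of size at most $s-2$. So between voyages the positions stay close to pure averaging.

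If $K$ consecutive rounds have no voyage, all positions become close and the claim holds. Otherwise there are at least $K^2$ voyages. Let $b_j$ be the mean position of the travellers at the end of voyage $j$, and let $p_1$ be the first parked position. Define

$$p_{j+1}=(1-\mu_j)p_j+\mu_jb_j,\qquad a_{j+1}=(1-\mu_j')p_j+\mu_j'b_j,\qquad \mu'_j=1-\frac{\mu_j}{s-1}\ge\frac23 .$$

Here $\mu_j$ is the total weight that the next parked agent gives to the previous travellers, in the product of the matrices between the two voyages. By double stochasticity and induction on $j\le K^3$, the parked agent of voyage $j$ is close to $p_j$, and for $j\ge2$ its travellers start close to $a_j$.

Assign $p_j$ to the parked agent, and $a_j,b_j$ to each traveller. Say that an agent *reaches* every convex combination of its assigned points. By joint convexity, it suffices to find a point that all agents reach, up to an error $O(\xi)$.

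Group the voyages into maximal runs with the same parked agent. Inside a run $\mu_j\ge c^m$, since the parked agent has a link between successive voyages. If a run has at least $K$ voyages, its last $p_j$ is a combination of its earlier $b_j$, except for a weight at most $(1-c^m)^{K-1}$. This point suffices.

Otherwise there are at least $K$ runs. Let $q_l$ be the last $p_j$ of run $l$, and let $P\ne P'$ be the parked agents of runs $l$ and $l+1$. Consider the index $j$ at this change.

If $\mu_j\le\mu_j'$, then $a_{j+1}\in[p_{j+1},b_j]$, so all agents reach $a_{j+1}$. We may thus assume $\mu_j>\mu'_j$ at every change. Then $p_{j+1}\in[a_{j+1},b_j]$ is reached by all agents except possibly $P$. Agent $P$ reaches $\frac13q_l+\frac23p_{j+1}\in[q_l,a_{j+1}]$.

The point $q_{l+1}$ is a convex combination of $p_{j+1}$ and points assigned to all agents except $P'$. It follows that every agent other than $P$ reaches $q_{l+1}$, and that $P$ reaches $\frac13q_l+\frac23q_{l+1}$.

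Now take $\sum_{l\le K}2^lq_l/\sum_{l\le K}2^l$. For a given agent, pair the terms $l$ and $l+1$ whenever it is parked in run $l<K$. These pairs are disjoint. The agent reaches each normalized pair and each remaining $q_l$, except possibly $q_1$, whose weight is at most $2^{1-K}$. This proves (9).

*Step 3: conclusion for $s\ge3$.* Take $u,t$ from (5). By (7), Cauchy–Schwarz and concavity, the deviation over the first $t$ epochs is

$$\lesssim\sqrt{t^{\beta_{s-1}}n^{1-\beta_{s-1}}E}+n^{2-\beta_{s-1}}\xi\lesssim\psi_s(I).$$

If they do not cover $I$, choose a light epoch $H$ among them, ending at time $k_1$. Then $|H|\le2u$ and $E(H)\le2uE/n$. Take the points $z_i$ of Step 2.

For each time $l$ used in these points, apply Lemma 3.1 to the positions at time $l$. By (8), $\sqrt{B(v_i^l,v_i^{k_1})}\lesssim\sqrt u\,\psi_{s-1}(H)$. By convexity, the same bound holds with $z_i$ in place of $v_i^l$. A second application of Lemma 3.1 gives, for $k\ge k_1$ in $I$,

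$$h(z_i,v_i^k)\lesssim\sqrt u\,\psi_{s-1}(H)+\sqrt n\,\psi_{s-2}(H)+n\xi.$$

Up to a constant, the right side is at most

$$\sqrt{u^{3-\beta_{s-1}}E/n}+\sqrt{u^{2-\beta_{s-2}}E}+\big(u^{5/2-\beta_{s-1}}+\sqrt n\,u^{2-\beta_{s-2}}+n\big)\xi,$$

which is $O(\psi_s(I))$ by (6). So all positions from time $k_1$ onwards are within $\lesssim\psi_s(I)$ of each other. This bounds the remaining deviation. ■

*Theorem 3.1:* Under Assumptions 2.1–2.3, for every $\eta>0$, every $T\ge1$ and every agent $j$,

$$\mathbb E|F(\hat v_j)-F(x^*)|+G\,\mathbb E\bar R\le CL^C\Big(\frac{D}{\eta T}+\kappa^{\gamma_m}\eta G^2\Big).$$

For $\eta=G^{-1}\sqrt{D/(\kappa^{\gamma_m}T)}$, the right side is at most $C\log^C(3\kappa T)\,G\sqrt{D\kappa^{\gamma_m}/T}$.

*Proof:* Rounds of the whole network have length at most $\kappa$. For $k>K\kappa$, apply (7) to the last $K$ complete rounds and to the current round. As in (8),

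$$R_k\lesssim\Big(\kappa^{\gamma_m-1}\sum_{k-(K+1)\kappa<l\le k}e_l\Big)^{1/2}+\kappa^{\gamma_m}\xi.$$

For earlier $k$ use $R_k\le2$. With $\bar e=\frac1T\sum_k\mathbb Ee_k$, we get

$$\mathbb E\bar R\lesssim\sqrt{\kappa^{\gamma_m}\bar e}+\kappa^{\gamma_m}\xi+\sqrt{\kappa/T}. \tag{10}$$

Averaging does not increase $\sum_iB(x^*,v_i)$. Also,

$$\eta\,\mathbb E\langle d_i^k,x^*-v_i^k\rangle\le\mathbb E\big[\eta(f_i(x^*)-f_i(v_i^k))+2\xi\|x_i^k-v_i^k\|_1\big],$$

and $2\xi\|x_i^k-v_i^k\|_1\le\frac12B(v_i^k,x_i^k)+8\xi^2$. Put $A=\frac1T\sum_{k,i}\mathbb E[f_i(v_i^k)-f_i(x^*)]$. Summing (4) gives

$$\tfrac12\bar e+\eta A\le mD/T+8m\xi^2. \tag{11}$$

Assumption 2.3 gives $A\ge-mG\,\mathbb E\bar R$. Hence $\bar e\le C(D/T+\xi^2+\xi\,\mathbb E\bar R)$, and (10) yields

$$\mathbb E\bar R\lesssim\sqrt{\kappa^{\gamma_m}D/T}+\kappa^{\gamma_m}\xi.$$

Finally, $\mathbb EF(\hat v_j)-F(x^*)\le A+mG\,\mathbb E\bar R$, while $F(\hat v_j)-F(x^*)\ge-2mG\bar R$ on every path. The result follows from (11) and the arithmetic–geometric mean inequality. ■

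### B. Lower Bound

Let $m\ge4$. We call agent 1 the *driver* and the others *helpers*. In each step, one group of agents takes its plain average and the rest are idle, so $c=1/m$. All subgradients encountered will be zero.

Each helper *kills* certain coordinates. Its set $X_i$ is the face of $\mathcal S$ on which they vanish, so its mirror step sets them to zero. We first let the driver choose its positions $v^k$ freely, dropping the index 1. Its *push* is the vector $\theta^k=\log(v^k/x^k)$.

The next lemma takes $X_1$ to be a convex hull of iterates, as in performance estimation [17]. For the KL divergence, only inequalities involving past positions need to be checked.

*Lemma 3.3:* Consider $T$ such steps in which all points have mass at most $3/4$, the driver's coordinates are positive, and an idle driver does not push. Suppose that $\sum_k\langle\theta^k,v^k\rangle^+\le1$ and that every nonzero push satisfies

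$$\langle\theta^k,v^k-v^l\rangle<0\qquad(0\le l<k). \tag{12}$$

After three coordinates are added, this is a run of Algorithm 1 with zero subgradients, for some polytope $X_1\subseteq\mathcal S$. Moreover, some $z\in X$ vanishes on the original coordinates and satisfies $B(z,v_i^0)\le5$ for all $i$.

*Proof:* Coordinates evolve separately. Call a step *active* if the driver averages with a helper, and number these steps $j=1,\dots,r$.

The first new coordinate is killed by all helpers. The driver starts with value $1/(8mT)$ and lowers it strictly at each active step, by at most a quarter in total. Averaging at least halves this value, so the push lies in $(0,\log m]$. Now (12) holds at every active step. The numbers $\alpha_k=\langle\theta^k,v^k\rangle^+$, computed with this coordinate included, sum to at most 2.

Let $A$ exceed $2+2|\langle\theta^k,v^k-v^l\rangle|$ for all $k,l$, and let $\zeta>0$ be small. Define

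$$y_{r+1}=\zeta,\qquad y_r=\zeta^2,\qquad y_{j-1}=y_j\exp(-A/y_{j+1}).$$

For small $\zeta$, all ratios $y_j/y_{j+1}$ are at most $\zeta$. The second coordinate is not killed and starts at $y_0$ for every agent. At active step $j$ the driver sets it to $y_j$. The push lies between $A/y_{j+1}$ and $A/y_{j+1}+\log m$. Its contribution to $\langle\theta^k,v^k\rangle$ tends to zero with $\zeta$. Its contribution to $\langle\theta^k,v^k-v^l\rangle$ for a later active step $l$ is at most $-A(1-\zeta)$.

The third coordinate is not killed either. It receives the push $(\alpha_k+1/T)/\zeta$ at each active step $k$. All agents start with the value $\zeta^2e^{-3/\zeta}$, so it never exceeds $\zeta^2$. Its contribution to $\langle\theta^k,v^k\rangle$ also tends to zero. Let $z$ equal $\zeta$ in this coordinate and zero elsewhere.

For small $\zeta$ we have $\langle\theta^k,y-v^k\rangle\ge0$ for all $y$ in $X_1=\operatorname{conv}\{v^0,\dots,v^T,z\}$. This is the optimality condition of the mirror step. Finally, $B(z,v_i^0)\le\zeta\log(1/\zeta)+3+1\le5$. ■

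The idea for obtaining (12) is as follows. Each position carries marks in fresh coordinates. Once the helpers have made a mark exponentially small, the driver can increase its logarithm almost for free. This compensates for moving away from the marked position. A team of $s$ agents moves with one member left out, and replaces its marks with two members left out. Balancing these two costs gives (2).

**Coordinates.** From now on $L=\lceil C_0\log T\rceil$, where the large constant $C_0$ is chosen last. Three parameters $Q,n_0,\varepsilon$ are fixed below.

The *bulk* coordinates $p,r_4,\dots,r_m$ start at $b=1/(2m)$ for all agents and are never killed. All other coordinates are *cells*, each with one killer. The *level* of a cell is its mass divided by $\varepsilon$. There are $O(T)$ cells, and each is first unborn, then live, then retired.

One live cell is the *battery*. Initially the driver holds a battery of size and level $n_0$, and level $e^{-T}$ of every other cell. The helpers hold no cells.

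**Relays.** A *relay* uses a *crew* $U$ of at least two helpers. The crew and the driver form its *team*. The present battery has a size $\tau\ge1$ and a killer $P\in U$.

The relay creates a new battery with killer $P'\in U\setminus\{P\}$. It may also create one more cell, whose killer is outside $U$. New cells have sizes in $[1,2\tau]$. A relay of *depth* $\omega\ge\tau$ has four stages.

1. The crew averages for $\lceil3mQ\omega\rceil$ steps.
2. The driver and $P$ average for $L^3$ steps.
3. The team without $P'$ averages for $\lceil3mQ\omega\rceil$ steps.
4. Stage 1 is repeated. The old battery is then retired.

The driver pushes only in stage 2. Let $\ell$ be its battery level when this stage starts. At step $j$ of the stage, it

- sets the battery level to $\ell(1-j/(4L^3))$;
- sets each new cell of size $\tau'$ to level $\tau'\exp(-(L^3-j)/L^2)$;
- gives every retired cell the push $L\tau$, which we call a *boost*.

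Between stage 2 of the previous relay and stage 2 of this one, the driver's battery level is constant. It equals $\ell\in[\tau/m,\tau]$. When the crew is about to change, we choose $P'$ in the next crew, inserting one extra relay if necessary.

All levels will be at most $e^L$. A group containing a cell's killer loses at least a fraction $1/m$ of that cell in each step. With $Q\ge100L^4$, we obtain three facts.

- **(R1)** After a relay, every cell killed by $U$ has level at most $e^{-2Q\omega}$ on the crew. The same holds at the driver, unless the killer is $P'$.
- **(R2)** After two consecutive relays with crew $U$ and depth $\omega$, every cell killed by $U$, except the current battery, has level at most $e^{-Q\omega}$ on the team. Indeed, their two choices of $P'$ differ.
- **(R3)** If a coordinate is neither pushed nor killed by $U$, stages 3 and 4 at least halve its *spread* (maximum minus minimum) on the team.

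**Calls.** A *call* has a crew $U$, a team size $s=|U|+1\ge3$ and a parameter $n\ge1$. It starts and ends with a battery of size $n$. Put $M=n^{1-\beta_s}$.

A call has $J=\Theta(M)$ *load steps*. Each is the first push of a relay with battery size $n^{\beta_s}$. The call is given a *load*, consisting of two coordinates and a mass $\delta$. At each load step the driver also transfers $\delta$ from the first coordinate to the second.

For $s=3$, one relay of depth $n$ changes the battery size to $\sqrt n$. Then come $\lceil\sqrt n\rceil$ relays of size and depth $\sqrt n$, each with a load step. In the *finale*, relays of depth $n$ double the size, capped at $n$, until it equals $n$. Two more relays of size and depth $n$, with crew $U$, end the call.

For $s\ge4$, take $u,t$ from (5). Choose distinct $P_1,P_2,P_3\in U$ such that $P_1$ does not kill the present battery, and extend the sequence $P_q$ with period three. An opening relay of depth $n$ has crew $U\setminus\{P_1\}$. It creates a battery of size $u$ and a *tag* $g_1$ of size $M$. Tag $g_q$ is always killed by $P_q$.

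Phases $q=1,\dots,t$ follow, each in three parts. A part consists of subcalls with parameter $u$, with blocks of $L$ relays of size $u$ before, between and after them. These relays have depth $u$, except in the last four phases, where they have depth $n$.

- **(a)** With crew $U\setminus\{P_q\}$, make one subcall with the given load.
- **(b)** With crew $U\setminus\{P_q,P_{q+1}\}$, use the first two relays to create $g_{q+1}$ and a *stamp* $\sigma_q$ killed by $P_q$, both of size $u$. Raise $g_{q+1}$ to level $M$. Then lower $g_q$ to level $u$.
- **(c)** With crew $U\setminus\{P_{q-1},P_{q+1}\}$, lower to level $u$ the tag $g_{q-1}$, which $P_q$ has brought back. For $q=1$ this part is one block of relays.

To raise or lower a tag, repeat subcalls whose load transfers $\delta=Y/(J'L^2)$ between $r_s$ and the tag. Here $Y$ is the tag's current mean mass on the subcall's team, and $J'$ is the subcall's number of load steps. Each subcall multiplies $Y$ by $1\pm\Theta(L^{-2})$. Stop when the mean level has reached or passed its target, which takes $O(L^3)$ subcalls.

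For $s=4$ we have $M=u$. We then omit (b) and (c), and for $q\ge2$ create $g_q$ with size $u$ in the first relay of phase $q$.

The cells $g_{q-2}$ and $\sigma_{q-1}$ are retired after the first two relays of phase $q$. The finale is as before, except that the doubling uses crew $U\setminus\{P_{t+1}\}$. The call's remaining tags and stamps are retired at its end.

The load steps of the call are those of its parts (a). By (6), their number and battery size are as stated.

**The schedule.** Put $\beta=\beta_{m-1}$ and divide time into periods of $\lfloor\kappa/2\rfloor$ steps. Relays outside calls have size and depth $n_0$. Each period starts with $L$ relays involving all helpers. It continues with crew $\{2,\dots,m-1\}$ as follows:

- a call with parameter $n_0$ and load $\delta=\sqrt{\varepsilon n_0^\beta}/L^2$ from $r_m$ to $p$, followed by $L$ relays;
- a pause, during which all agents are idle, that takes up the unused time of the period;
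- a call with the reverse load, followed by $L$ relays.

Every pair of agents is linked in every period, and hence in every window of length $\kappa$.

By induction on $s$, the depths of all relays in a call sum to at most $L^Cn$, and the battery sizes in a phase sum to at most $L^Cu$. These bounds do not involve $Q$. Choose $Q=L^C$ so large that the total boost is at most $Q\tau/100$ in a relay, $Qu/100$ in a phase, $Qn/100$ in a call, and $Qn_0/100$ in a period. Then put

$$n_0=\kappa L^{-C_1},\qquad \varepsilon=L^{-C_2}\min\{T^{-1},\kappa^{-\gamma_m}\}, \tag{13}$$

with $C_1,C_2$ large. The time outside the pause is at most $\kappa/(100m)$ per period.

If $L^C\le\kappa\le T$ with $C$ large, then $n_0\ge1$ and every load has $\delta\ge T^{-5}$. By (R3), both load coordinates have spread at most $\delta$ on the team whenever a call starts.

Let $\operatorname{mk}_k(l)$ be the total level, in position $v^l$, of the cells retired before step $k$.

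*Lemma 3.4:* The schedule has the following properties.

1. Every retired cell has level at most $e^{-L}$ at every agent.
2. When a call starts, each earlier position of the driver carries level $\Omega(M)$ of a cell that is retired or is the current battery.
3. Let $y$ be a load coordinate of a call, $k$ one of its load steps, and $l<k$ a time in the call. Then $|v_y^k-v_y^l|\le C\delta(1+\operatorname{mk}_k(l))$.

*Proof:* *Property 1.* Call a cell *$\omega$-clean* if its level is at most $e^{-Q\omega}$ at every agent. The maximum level of a retired cell grows only through boosts. We show by induction on $s$ that cells retired in a call stay below $e^{-L}$ until its end, and are then $n$-clean.

Agents outside the call hold only unborn amounts of these cells, or remnants of the initial battery bounded by (R1). So the last two relays make these cells $n$-clean.

For $s=3$, every class of cells with a common killer is cleaned in any two consecutive relays. Sizes are at most $2\sqrt n$ from the end of the opening relay until two relays of depth $n$ have occurred in the finale. The bound therefore follows from (R1) and (R2).

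Let $s\ge4$. Batteries are $u$-clean at retirement by (R1), and the cells of a subcall are $u$-clean at its end. The cells $g_{q-2}$ and $\sigma_{q-1}$ are also $u$-clean at retirement. Indeed, both killers are in the current crew. The absent helper $P_q$ was cleaned of $g_{q-2}$ at the end of part (a) of phase $q-1$, and has been idle since before $\sigma_{q-1}$ was born.

Next consider a retired cell whose killer is neither $P_q$ nor $P_{q+1}$. The end of part (a) of phase $q$ cleans it at $P_{q+1}$. That helper stays idle until part (a) of phase $q+1$ has cleaned all the others. Thus each retired cell becomes $u$-clean again within five phases, whose total boost is at most $Qu/20$.

The same argument in the last four phases makes each such cell $n$-clean at some time before the finale. The remaining boost is at most $Qn/100$, and batteries retired in the finale are $n$-clean. This completes the induction. At the top level, all retired cells become $n_0$-clean in every period, which proves Property 1.

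*Property 2.* Every position carries a battery at a level comparable to its size. Also, the driver holds level $\Omega(M)$ of $g_q$ from the time this tag reaches level $M$ until it is lowered or its killer returns. Indeed, the creating relay distributes the tag over the team, averaging does not lower the team's minimum, and a joining helper first averages with the other helpers.

Since $g_{q+1}$ is raised before $g_q$ is lowered,

$$\text{each position in phase $q$ carries level $\Omega(M)$ of $g_q$, $g_{q+1}$ or a battery.} \tag{14}$$

The opening, the finale and calls with $s=3$ are likewise covered by a tag or a battery. So at the end of any call, each of its positions carries level $\Omega(M)$ of a retired cell or of the final battery.

This proves Property 2 for the top-level calls. We pass from a call to its subcalls, whose values of $M$ are

$$M_a=u^{1-\beta_{s-1}}\ \text{ in (a)},\qquad M_b=u^{1-\beta_{s-2}}\ \text{ in (b) and (c)}.$$

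Note that $M_b\le M_a\le u\le M$. Positions before the call are covered by induction. Positions in the call's own relays carry batteries of size at least $u$. Positions in earlier subcalls have marks $\Omega(M_a)$ or $\Omega(M_b)$, as just shown.

It remains to provide marks $\Omega(M_a)$ for the subcalls of parts (b) and (c) before the next subcall of type (a). In phase $q$, those positions carry level $\Omega(u)$ of $\sigma_q$ and $g_{q-1}$ respectively. Both cells are retired in time.

*Property 3.* We use induction on $s$. The range of $y$ on the team during the call is $O(M\delta)$.

For $s=3$, the spread stays $O(\delta)$ by (R3). This covers times $l$ in the current or previous relay. Earlier positions have $\operatorname{mk}_k(l)=\Omega(M)$.

For $s\ge4$, let $\Delta_q$ be the spread on the whole team when the subcall in part (a) of phase $q$ starts. All members but $P_q$ then agree within $\delta$, and they move by $O(M_a\delta)$ in the subcall. Afterwards $P_{q+1}$ is idle, while the other $s-1$ members preserve their sum and agree again. Hence

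$$\Delta_{q+1}\le\Delta_q/3+O(M_a\delta),$$

so $\Delta_q=O(M_a\delta)$.

Let $k$ lie in phase $q$. If $l$ lies in the same subcall, use the induction hypothesis. If $l$ is earlier but in phases $q-2,\dots,q$, the displacement is $O(M_a\delta)$. Property 2 then gives $\operatorname{mk}_k(l)=\Omega(M_a)$, since the subcall's initial battery is retired before step $k$. If $l$ is earlier still, (14) or the opening relay gives $\operatorname{mk}_k(l)=\Omega(M)$. ■

*Theorem 3.2:* For every $m\ge2$ there is a constant $C$ with the following property. Let $G>0$, $T\ge3$ and $(C\log T)^C\le\kappa\le T$. There is an instance satisfying Assumptions 2.1–2.3, with $c=1/m$ and $D=5$, for which

$$\min\Big\{\bar R,\ \frac{F(\hat v_1)-F(x^*)}G\Big\}\ge(C\log T)^{-C}\min\Big\{1,\sqrt{\frac{\kappa^{\gamma_m}}T}\Big\}.$$

The sets $X_i$ are polytopes, the subgradients are exact, and every pair of agents is linked in every window of length $\kappa$. The bound holds for all step-sizes, including those that vary with the agent and with time.

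*Proof:* For $m\in\{2,3\}$, take $N=2$ and $\rho=\sqrt{\kappa/T}$. Let $X_1=\{x\in\mathcal S:x_1=(1+\rho)x_2\}$, and let $X_i=\{x\in\mathcal S:x_1=x_2\}$ for $i\ge2$. All agents start with mass 1 and average at multiples of $\kappa$.

Let $f_m=G(x_1-x_2)$, and let the other objectives vanish. Since $f_m$ vanishes on $X_m$, it does not affect the iterates. Each projection after an averaging retains at least a fraction $e^{-\rho^2}$ of the mass, so all masses stay at least $1/e$. The claim follows with $x^*=0$ and $\lambda_i=0$.

Now let $m\ge4$. We verify the hypotheses of Lemma 3.3 for the schedule.

*Masses.* A subcall in (b) or (c) transfers at most $C\varepsilon n_0^{1-\beta}$, and a period contains at most $L^Cn_0$ subcalls. Thus each $r_s$ with $s<m$ varies by at most $L^C\varepsilon\kappa^{\gamma_m}$ within a period.

The net transfer to a tag equals the mass killed minus the mass created by its relay, up to a remnant of level $O(e^{-L})$. By (b) and (c), both masses are $O(\varepsilon u)$, except for the first tag and the last two, where they are $O(\varepsilon M)$. So the net transfer in a period is at most $L^C\varepsilon n_0$.

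All agents agree on the bulk coordinates within $2^{-L}$ after the first $L$ relays of each period. By (13), every bulk coordinate therefore stays in $[0.9b,1.1b]$. Only $O(1)$ cells are live at a time, each with level $O(n_0)$. Hence all points have mass at most $3/4$.

*Loads.* Consider a load step $k$ with battery size $\tau$. Let $J$ be the number of load steps of the call that first received this load. For each load coordinate $y$, we claim that

$$|\theta_y^k|\,\delta\le C\varepsilon\tau L^{-4},\qquad |\theta_y^k|\max_l|v_y^k-v_y^l|\le C\varepsilon\tau JL^{-2}. \tag{15}$$

For the top-level load, $|\theta_y^k|\le C\delta$, the range of $y$ is $O(J\delta)$, and $\delta^2=\varepsilon\tau L^{-4}$.

For a tag with target level $M$, (6) gives $M=\Theta(J^2\tau)$. Its push is $O(1/(JL^2))$, its mass is $O(\varepsilon M)$, and $\delta=O(\varepsilon M/(JL^2))$. The corresponding bulk coordinate has push $O(\delta)$ and range at most 1. This proves (15).

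Apply Property 3 to times $l$ inside that call, and Property 2 to earlier times. The load contributes at most

$$C\varepsilon\tau\big(L^{-4}+L^{-2}\operatorname{mk}_k(l)\big) \tag{16}$$

to $\langle\theta^k,v^k-v^l\rangle$. The transfer preserves mass, and $v\log(v/x)\le v-x+(v-x)^2/x$. So the load contributes at most $C\varepsilon\tau$ to $\langle\theta^k,v^k\rangle$.

*Inequality (12).* Let $k$ be step $j$ of stage 2 in a relay with battery size $\tau$. By Property 1, the boosts contribute at most

$$\varepsilon\tau L^{-4}-\varepsilon L\tau\operatorname{mk}_k(l).$$

Consider a new cell, with prescribed levels $v(j)$. For $j\le L^3/2$, its push is $O(T)$ and its level is at most $2\tau e^{-L/2}$. Its contribution is then at most $\varepsilon\tau L^{-4}$. For $j>L^3/2$, its level after averaging is at least

$$\sum_{i=1}^{j-1}2^{-i}v(j-i)\ge v(j)\big(1-2^{1-j}-2L^{-2}\big),$$

so its push lies in $[0,CL^{-2}]$. The battery's push lies in $[1/2,1]$.

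Suppose first that $l$ is later than stage 2 of the previous relay, or that this is the first relay. Let $j'<j$ be the index of $l$ in the current stage 2, with $j'=0$ if $l$ precedes this stage. The battery and the new cells together contribute at most

$$\varepsilon\tau(j-j')\Big(-\frac1{8mL^3}+\frac C{L^4}\Big).$$

Adding (16) and the boosts gives a negative number when $C_0$ is large.

For earlier $l$, position $v^l$ carries a retired battery, so $\operatorname{mk}_k(l)\ge1/(2m)$. The battery and the new cells contribute at most $C\varepsilon\tau$, and the boosts make the total negative. This proves (12).

These estimates also give $\langle\theta^k,v^k\rangle\le C\varepsilon\tau$. Hence $\sum_k\langle\theta^k,v^k\rangle^+\le L^C\varepsilon T\le1$, and Lemma 3.3 applies.

*The error.* Let $\rho=J\delta$ for the top-level calls. By (13),

$$\rho=\Theta\Big(L^{-2}\sqrt{\varepsilon n_0^{\gamma_m}}\Big)\ge L^{-C}\min\Big\{1,\sqrt{\kappa^{\gamma_m}/T}\Big\}.$$

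Agent $m$ is idle from the start of the forward call until the reverse call and its relays are complete. Its $p$-coordinate therefore always lies within $2^{1-L}$ of $b$.

The driver's $p$-coordinate is at least $b+\rho/m$ during the pauses, and at least $b-2\rho$ at all times. The pauses fill all but a fraction $1/(20m)$ of the $T$ steps. So its time average is at least $b+\rho/(2m)$, and $\bar R\ge\rho/(4m)$.

Take $f_m(x)=G\,(x_p-b-\rho/(4m))^+$, and let the other objectives vanish. Every queried subgradient is zero, so the run does not depend on the step-sizes. Assumption 2.3 holds with $x^*=z$ and $\lambda_i=0$. Finally, $F(\hat v_1)-F(x^*)\ge G\rho/(4m)$. ■

*Remark 3.1:* For $m\ge4$, these instances have dimension $O(T)$. Some of their initial coordinates are very small, although the initial divergence is bounded. We do not claim the same exponents in fixed dimension, under uniform linear regularity of the sets, or for sets confined to the face $\|x\|_1=1$. Theorem 3.1 remains valid in all these cases.

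## IV. Conclusions

We have determined the worst-case dependence of KL mirror descent with local constraint sets on the connectivity period, up to logarithmic factors, for every fixed number of agents. Under Assumptions 2.1–2.3 and in unrestricted dimension, the factor $\kappa$ of the common-set analysis must be replaced by $\kappa^{\gamma_m}$. The exponent is 1 for two or three agents, exceeds 1 from four agents onwards, and approaches 2 geometrically. The lower bound concerns Algorithm 1. It shows that removing this cost requires a change to the iteration itself, since no step-size rule does so.
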